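\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}

\begin{center}
{\bf HOW BIG CAN THE BIG CENTRAL GAME BE?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
Bell's ``big central game'' is a peg solitaire problem, played with diagonal jumps, that starts with only a $3\times3$ block empty and ends with only that block full.
We determine how far the block can be enlarged when any finite board, of any shape, may be used.
Among convex square symmetric blocks, Conway's golden ratio count is the only obstruction.
The largest such block that works is a disc of 49 holes, and the largest square is $6\times6$.
We solve the $6\times6$ game on the $16\times16$ board, the smallest concentric square board possible.
In $d$ dimensions, with all diagonal jumps allowed, the largest cube that works has side $2d/\ln\varphi+O(1)$, where $\varphi$ is the golden ratio.
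Without diagonal jumps its side is $O(\log d)$.

\vskip 30pt
\section*{\normalsize 1. Introduction}

In peg solitaire a peg jumps over a neighbor into the empty hole just beyond, and the neighbor is removed.
When jumps may follow the diagonals as well as the rows and columns, the game is called \textbf{8-move} solitaire \cite{Beasley}.
For us a \textbf{board} is any finite set of holes of the square lattice.
If $S$ is part of a board, the \textbf{$S$ complement} is the problem of starting with a peg in every hole outside $S$ and finishing with pegs exactly on $S$.

Bell \cite{Bell} studied the case where $S$ is the central $3\times3$ block $C9$, and named it the \textbf{big central game}.
He solved it on the 37-hole board and on $Diamond(5)$, and proved it unsolvable on the standard 33-hole board.
(Here $Diamond(n)$ is the set $|x|+|y|<n$.)
On the first two boards it is the key step in his proof that any starting vacancy can be played to any finish.

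How much bigger can the center be, if the board may grow as well?
Call a finite set $S$ \textbf{refillable} if the $S$ complement is solvable on some board.
Conway's golden ratio count \cite{WW} gives a necessary condition for this.
We show that for convex square symmetric sets it is also sufficient (Theorem~1).
Each of the five boards that Bell studies can therefore serve, in its entirety, as the center of a bigger game, while $Diamond(6)$ and the $7\times7$ square cannot.
The extreme case is a disc of 49 holes, where the count leaves less than 1\% to spare.
We also show that for cubes in high dimensions the count gives the right side length up to an additive constant (Theorem~3).
The boards in these two theorems are cut to fit the solutions, and need not be convex or symmetric.
For the largest square center we give a solution on an ordinary square board (Theorem~2).

Apart from \cite{Bell}, the closest earlier work concerns solitaire armies, which try to send a single peg as far as possible into an empty region.
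For an empty half-plane, diagonal jumps were studied by Aigner \cite{Aigner} and by Bell, Hirschberg and Guerrero-Garc\'{\i}a \cite{BHG}.
Eriksen, Eriksson and Eriksson \cite{EEE} gave upper bounds in higher dimensions.
Without diagonal jumps, Cs\'ak\'any and Juh\'asz \cite{CJ} showed that one peg can reach the center of an empty $9\times9$ square but not of a $13\times13$ square, and Gual\`a, Leucci, Natale and Tauraso \cite{GLNT} settled the $11\times11$ case.
Our problem asks for the whole region to be occupied at once.
We know of no earlier solution of the big central game for a square larger than Bell's, or of its higher dimensional version.

\vskip 30pt
\section*{\normalsize 2. The biggest centers in the plane}

\subsection*{\normalsize 2.1 Resource counts, plans and runs}

Until Lemma~2 we work in any dimension $d$, with jumps in all nonzero directions $v\in\{-1,0,1\}^d$.
The holes are the points of $\mathbb Z^d$ or of $(\mathbb Z+\frac12)^d$, whichever puts the center of $S$ at the origin.
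Let $\varphi=(1+\sqrt5)/2$ and $\sigma=1/\varphi$, so that $\sigma+\sigma^2=1$, and write $\|x\|=\max_i|x_i|$.
\textbf{Ring} $r$ consists of the holes with $\lfloor\|x\|\rfloor=r$.

The \textbf{golden count} of a set of holes is $W(A)=\sum_{x\in A}\sigma^{\|x\|}$.
This is Conway's resource count in the form used for diagonal armies \cite{EEE,BHG}.
Since $\|x\|$ changes by at most 1 between neighbors, no jump increases the count of the occupied holes.
Every refillable set therefore satisfies
\begin{equation}
W(S)\le\tfrac12\,W(\mbox{all holes of the lattice}). \label{golden}
\end{equation}

To construct solutions we work backwards, with tokens that may be stacked.
A \textbf{split} in direction $v$ takes a token from its source $x$ and puts one on each of its targets $x+v$ and $x+2v$.
It stands for the jump from $x+2v$ into $x$.
Given an unordered list of splits, with repetitions allowed, let $\Out(x)$ and $\In(x)$ be the numbers of splits having $x$ as source and as a target.
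A \textbf{plan} for $S$ is a finite list such that
\begin{equation}
\Out(x)\ge\In(x)+1\quad(x\in S),\qquad \Out(x)\ge\In(x)-1\quad(x\notin S). \label{plan}
\end{equation}
A plan is \textbf{exact} on a board $B\supseteq S$ if it uses only holes of $B$, and (\ref{plan}) is an equality at every hole of $B$.
A \textbf{cycle} is a cyclic sequence of splits with distinct sources, each having the next source as a target.

The next lemma adapts to our problem the known principle that stacking does not help a solitaire army; see \cite{EL,GLNT}.

\medskip
{\bf Lemma 1}
\begin{enumerate}
\item If $S$ has a plan that is exact on $B$ and has no cycle, the $S$ complement is solvable on $B$.
\item $S$ is refillable if and only if it has a plan. In particular, subsets of refillable sets are refillable.
\end{enumerate}

{\it Proof:} For the first part we play the jumps one at a time, deleting each from the list.
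Let $p(x)$ be 1 if $x$ currently holds a peg and 0 if not.
The identity $p+\Out-\In=1_S$ holds on $B$ at the start, and is preserved as we play.
We must show that a nonempty list always contains a legal jump.

As there is no cycle, some source $x$ has $\In(x)=0$, and the identity forces $x$ to be empty.
Take a split from $x$.
If both its targets are full, its jump is legal.
Otherwise it has an empty target $y$, and $\Out(y)\ge\In(y)\ge1$, so $y$ is another empty source.
Repeat the argument at $y$.
Because there is no cycle, this ends at a legal jump.

For the second part, the jumps of a solution clearly form a plan.
Conversely, take a plan with as few splits as possible.
Deleting a cycle would not decrease $\Out-\In$ at any hole, so there is no cycle.
If (\ref{plan}) is strict at $x$, then $\Out(x)=0$, since otherwise we could delete a split from $x$.
It follows that $x\notin S$ and $\In(x)=0$.
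So the plan is exact on the set of holes it uses, and the first part applies.
Finally, a plan for $S$ is a plan for each of its subsets. \hfill$\Box$

\medskip
In the plane, certain infinite lists are as good as finite ones.
The \textbf{run} from $x$ in direction $v$ consists of one split in direction $v$ from each of $x,x+v,x+2v,\ldots$.

\medskip
{\bf Lemma 2} Let $d=2$. If a list made up of finitely many splits and finitely many runs satisfies (\ref{plan}), then $S$ is refillable.

{\it Proof:} We cut off the runs in each direction $v$ separately.
Choose a horizontal or vertical unit vector $u$ not parallel to $v$.
Then $u,v$ is a lattice basis, and we use coordinates $(a,b)$ in this basis.
The runs lie on lines $a=\mbox{constant}$.
No two share a line, or (\ref{plan}) would fail far along it.

Take $H$ large.
For the run on line $a$, delete the splits from all $(a,b)$ with $b\ge H-2a$, and add one split from $(a,H-2a)$ in direction $u$.
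The hole $(a,H-2a)$ now has $\In=2$ and $\Out=1$.
The next hole on the line receives one token from the run, and later holes receive none.
The new split has targets $(a+1,H-2a)$ and $(a+2,H-2a)$.
These lie beyond the reach of any shortened runs on their lines, and they are different for different $a$.
For large $H$, all these holes are far from $S$, from the finitely many other splits, and from the runs in other directions.
So (\ref{plan}) still holds, and after treating every direction we have a plan. \hfill$\Box$

\subsection*{\normalsize 2.2 Convex square symmetric centers}

A set of holes is \textbf{convex} if it contains every hole in its convex hull.
It is \textbf{square symmetric} if it is unchanged by $(x,y)\mapsto(-x,y)$ and $(x,y)\mapsto(y,x)$.
Two such sets are the discs
\begin{align*}
D49&=\{(x,y)\in\mathbb Z^2: x^2+y^2\le16\},\\
D44&=\{(x,y)\in(\mathbb Z+\tfrac12)^2: x^2+y^2\le\tfrac{25}2\}.
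\end{align*}
Their rows have $1,5,7,7,9,7,7,5,1$ and $2,6,6,8,8,6,6,2$ holes.

\medskip
{\bf Theorem 1} Under 8-move solitaire, the following are equivalent for a finite convex square symmetric set $S$:
\begin{enumerate}
\item The $S$ complement is solvable on some board.
\item $S$ satisfies the golden count condition (\ref{golden}).
\item $S$ is contained in $D49$ or in $D44$.
\end{enumerate}
In particular, the $k\times k$ square is refillable exactly when $k\le6$, and $Diamond(n)$ exactly when $n\le5$.

{\it Proof:} We have seen that the first statement implies the second.
To show that the second implies the third, note that if $(x,y)\in S$, then $S$ contains all holes in the rectangle with vertices $(\pm x,\pm y)$, and all holes on the segment from $(x,y)$ to $(y,x)$.

On $\mathbb Z^2$ the whole lattice has count $1+\sum_{r\ge1}8r\sigma^r=1+8\varphi^3$, so (\ref{golden}) requires $W(S)<17.45$.
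If $S$ is not contained in $D49$, it contains $(3,3)$, $(4,1)$ or $(5,0)$.
In the first case it contains the $7\times7$ square, and
$$W(S)\ge1+8\sigma+16\sigma^2+24\sigma^3>17.72.$$
In the other two cases it contains both $(4,1)$ and $(3,2)$, and
$$W(S)\ge1+8\sigma+16\sigma^2+20\sigma^3+12\sigma^4>18.52.$$

On $(\mathbb Z+\frac12)^2$ we multiply all counts by $\sqrt\varphi$, so that a hole of ring $r$ has weight $\sigma^r$.
The total is $\sum_{r\ge0}(8r+4)\sigma^r=8\varphi^3+4\varphi^2$, and half of this is less than $22.19$.
If $S$ is not contained in $D44$, it contains $(\frac72,\frac32)$ or $(\frac92,\frac12)$.
Either way it contains $(\frac72,\frac32)$ and $(\frac52,\frac52)$, so its count is at least $4+12\sigma+20\sigma^2+16\sigma^3>22.83$.

Appendices A.1 and A.2 give lists of splits and runs that satisfy (\ref{plan}) for $D49$ and $D44$.
By Lemmas 1 and 2, the third statement implies the first. \hfill$\Box$

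\medskip
The count of $D49$ is about $17.361$, and that of the entire rest of the plane is about $17.528$.
A solution must therefore deliver over 99\% of all the weight in the plane outside the disc.

\subsection*{\normalsize 2.3 The largest square on a square board}

{\bf Theorem 2} Under 8-move solitaire, the complement problem for the central $6\times6$ block is solvable on the $16\times16$ board, and on no smaller concentric square board.

{\it Proof:} With weight $\sigma^r$ on ring $r$, the block has count $4+12\sigma+20\sigma^2>19.05$.
The rest of the $14\times14$ board has only $28\sigma^3+36\sigma^4+44\sigma^5+52\sigma^6<18.73$.
This rules out the smaller boards.

The $16\times16$ board consists of rings 0 to 7.
Divide ring 7 into four edges of 15 holes, each numbered $0,\ldots,14$ clockwise from a corner.
Let $B$ consist of rings 0 to 6 together with holes $1,4,6,8,13$ of each edge.
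Appendix A.3 gives a plan that is exact on $B$ and has no cycle, so the problem is solvable on $B$.

To clear the other edge pegs we use a familiar one-dimensional maneuver.
Take $2m\ge6$ holes in a line, numbered $1,\ldots,2m$, all full except hole 2.
Play the jumps $4\to2$, $6\to4$, \ldots, $2m\to2m-2$, and then $1\to3\to\cdots\to2m-1$.
This leaves holes 2 and $2m-1$ as they were and empties all the others.
The mirror image works when the one empty hole is $2m-1$.

Apply this to the lines 0--5 and 7--14 of each edge.
In each line, the only holes of $B$ are the second from each end.
During the solution on $B$ these two holes start full and finish empty, and they are too far apart for one jump to change both.
So at some moment exactly one of them is empty, and we insert the maneuver there.
The eight lines are disjoint, and each maneuver leaves the position on $B$ unchanged.
The result is a solution, with 184 jumps, on the whole board. \hfill$\Box$

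\vskip 30pt
\section*{\normalsize 3. The biggest cubes in high dimensions}

Let $K(d)$ be the side of the largest refillable cube in $d$ dimensions, when all $3^d-1$ jump directions are allowed.
All smaller cubes are refillable by Lemma~1, and $K(2)=6$ by Theorem~1.

\medskip
{\bf Theorem 3} For all sufficiently large $d$,
$$\frac{2d}{\ln\varphi}-104<K(d)<\frac{2d}{\ln\varphi}+7 .$$

The proof occupies Sections 3.1--3.4, where $d$ is always assumed large.
The lower bound is the main work.
The golden count is spread over about $\sqrt d$ rings, so wasting any fixed fraction of the pegs would shorten the side by order $\sqrt d$.
Our plan uses every hole in these rings.

\subsection*{\normalsize 3.1 The upper bound}

Consider the cube of side $k$.
Put $g(s)=s^d\sigma^{s/2}$, and in the sums below let $s$ range over the positive integers with the parity of $k$.
We have $\sigma^{\|x\|}=(1-\sigma)\sum_{s\ge2\|x\|+1}\sigma^{(s-1)/2}$, and exactly $s^d$ holes satisfy $2\|x\|+1\le s$.
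Up to a common factor, the lattice therefore has count $\sum_s g(s)$, and the cube has count at least $\sum_{s\le k}g(s)$.
So (\ref{golden}) implies $\sum_{s\le k}g(s)\le\sum_{s>k}g(s)$.

The function $g$ rises until $s_0=2d/\ln\varphi$ and then falls.
It is proportional to a gamma density whose mean is less than $s_0+5$, and the median of a gamma distribution is less than its mean \cite{CR}.
For $k\ge s_0+7$, comparing sums with integrals gives
$$2\sum_{s\le k}g(s)-2\sum_{s>k}g(s)\ge\int_0^kg-\int_k^\infty g-2g(s_0)\ge2\int_{s_0+5}^{s_0+7}g-2g(s_0).$$
This is positive, because $g(s_0+7)/g(s_0)\to1$.
Hence $K(d)<s_0+7$.

\subsection*{\normalsize 3.2 Spreading fractional tokens}

Put $\rho=\lfloor(d-22)/\ln\varphi\rfloor-5$, so that $2\rho>2d/\ln\varphi-104$.
We will find a plan for the cube of side $2\rho$ in $(\mathbb Z+\frac12)^d$.

Call the last 21 coordinates \textbf{idle} and the others \textbf{active}.
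The \textbf{level} of a hole is its ring number computed from the active coordinates alone.
Let $\varepsilon_r=1$ for $r<\rho$ and $\varepsilon_r=-1$ for $r\ge\rho$.
It is enough to find a list of splits, with finitely many at each hole, such that:
\begin{enumerate}
\item a split from level $r$ has its targets in levels $r+1$ and $r+2$;
\item only finitely many levels contain sources;
\item $\Out(x)\ge\In(x)+\varepsilon_r$ for every hole $x$ of every level $r$.
\end{enumerate}
Indeed, keep a split from level $r$ only if the idle coordinates of its source are at most $\rho+r$ in absolute value.
Finitely many splits remain.
A hole that lies in the cube, or still receives a token, keeps all its splits.
So (\ref{plan}) holds.

Divide the lattice into \textbf{pyramids}, according to which active coordinate is the first of largest absolute value, and its sign.
We work in one pyramid at a time.
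At level $r$, each of the other $d-22$ active coordinates ranges over an interval of $2r$ or $2r+2$ values.
This interval grows by one at each end from one level to the next.

Choose the direction of a split from level $r$ at random, with independent components.
The leading coordinate moves outward.
Each idle coordinate moves by $-1$, 0 or 1 with equal probabilities.
Any other coordinate, if it has the $i$th of its $n$ possible values, moves by $+1$ with probability $(i+3)/(n+7)$ and by $-1$ with probability $(n+4-i)/(n+7)$.
Both targets then lie in the pyramid, in levels $r+1$ and $r+2$.

For $t=1,2$ and a function $f$ on level $r$, let $A_{r,t}f$ be the expected number of tokens arriving at each hole of level $r+t$ when $f(x)$ random splits are made from each $x$.
We extend $A_{r,t}$ linearly to real $f$.
Consider one non-leading active coordinate, with unit mass on each of its $n$ values.
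The mass arriving at a position $j\in[1-t,n+t]$ is at most
$$\frac{(j-t+3)+(n+4-j-t)}{n+7}=1-\frac{2t}{n+7}\le e^{-t/(r+5)}.$$
(This holds near the ends as well, since both terms of the numerator are nonnegative.)
Multiplying over the $d-22\ge(\rho+5)\ln\varphi$ coordinates gives
\begin{equation}
\max|A_{r,t}f|\le\lambda_r^t\max|f|,\qquad\mbox{where }\lambda_r=\sigma^{(\rho+5)/(r+5)}. \label{spread}
\end{equation}
The numbers $\lambda_r$ increase with $r$ and are less than 1.

We aim to make about $M_r$ splits from each hole of level $r$, where
\begin{equation}
M_r=\varepsilon_r+\lambda_{r-1}M_{r-1}+\lambda_{r-1}\lambda_{r-2}M_{r-2}. \label{mean}
\end{equation}
Here and below, terms with a negative index are omitted.
Define $w_0=1$ and $w_{r+1}/w_r=\sigma/\lambda_r=\varphi^{(\rho-r)/(r+5)}$, and let $\tau=\lceil d^{1/4}\rceil$.

\medskip
{\bf Lemma 3} There is a first level $\ell\ge\rho$ with $M_\ell\le40\tau$. Moreover:
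\begin{enumerate}
\item $w_s/w_r\le\rho$ whenever $s\le r\le\ell$.
\item $\ell=\rho+O(\sqrt{d\log d})$, and $\lambda_r\le\sigma(1+d^{-1/3})$ for all $r\le\ell+\sqrt d$.
\item $M_r>0$ for $r<\ell$, and $M_{\ell-1}$ and $M_{\ell-2}$ are $O(\tau)$.
\end{enumerate}

{\it Proof:} In terms of the Fibonacci numbers $F_n=(\varphi^n-(-\sigma)^n)/\sqrt5$, the solution of (\ref{mean}) is
$$M_r=\sum_{s\le r}\varepsilon_sF_{r-s+1}\lambda_s\cdots\lambda_{r-1}
=\frac{\varphi}{\sqrt5\,w_r}\sum_{s\le r}\varepsilon_sw_s+\theta_r,$$
where $|\theta_r|\le(\sigma+\sigma^2+\cdots)/\sqrt5<1$.
The sequence $w_r$ rises until $r=\rho$ and then falls to zero.
Also
$$\log_\varphi\frac{w_\rho}{w_{\rho-j}}=\sum_{i=1}^j\frac{i}{\rho+5-i},\qquad
\log_\varphi\frac{w_\rho}{w_{\rho+j}}=\sum_{i=0}^{j-1}\frac{i}{\rho+5+i},$$
so $w_{\rho-j}\le w_{\rho+j}$ for $1\le j\le\rho$.
Pairing these terms shows that, for $r\ge\rho$,
$$\sum_{s\le r}\varepsilon_sw_s\le\rho\,w_{r+1}-w_\rho .$$
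Thus if $r\ge\rho$ and $M_r>1$, then $w_{r+1}>w_\rho/\rho$.
This proves that $\ell$ exists, and gives the first statement.

The formula for $w_\rho/w_{\rho+j}$ with $j=\ell-\rho$ now yields $\ell-\rho=O(\sqrt{d\log d})$.
The second statement follows, since $\lambda_r/\sigma=\varphi^{(r-\rho)/(r+5)}$.
Positivity of $M_r$ follows from (\ref{mean}) for $r<\rho$, and from the choice of $\ell$ for $\rho\le r<\ell$.
The last claim follows from (\ref{mean}) at $r=\ell$, because $\lambda_{\ell-1}>\lambda_{\ell-2}>1/2$. \hfill$\Box$

\subsection*{\normalsize 3.3 Rounding to whole tokens}

We need a version of the rounding theorem of Beck and Fiala \cite{BF}, proved by their method.

\medskip
{\bf Lemma 4} Suppose finitely many nonnegative real variables are partitioned into groups. Suppose also that some sets of variables are marked, with no variable in more than four marked sets.
Then each variable can be rounded up or down to an integer, so that each group sum is rounded up or down to an integer and each marked sum changes by at most 8.

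{\it Proof:} Add to each group an unmarked variable in $[0,1)$ that makes its sum an integer.
Suppose $n>0$ variables are not yet integers.
At most $n/2$ groups contain any of them, and fewer than $n/2$ marked sets contain more than 8 of them.
So we can move these $n$ variables along a line that preserves all those sums, until another variable becomes an integer.
Repeat until all are integers.
A marked sum changes only once it has at most 8 fractional variables, and each of those then moves by less than 1. \hfill$\Box$

\medskip
An error of 8 per hole is larger than the one token that a hole can absorb.
The purpose of the idle coordinates is to make these errors cancel.
Let $P$ be the least odd integer with $P\ge d^{1/10}$.
The splits from levels below $\ell$ will have period $P$ in each idle coordinate, so we read those coordinates modulo $P$.
A \textbf{fiber} is the set of $P^{21}$ holes with given active coordinates.

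Treat the levels $r=0,1,\ldots,\ell-1$ in order.
When we reach level $r$, the function $\In$ is already known there.
Regard each $M_s$ as a constant function on level $s$, and put
\begin{equation}
y_r=\In+M_r-A_{r-1,1}M_{r-1}-A_{r-2,2}M_{r-2}. \label{ydef}
\end{equation}
By (\ref{spread}) and (\ref{mean}), $y_r\ge\In+\varepsilon_r$.
We check below that $y_r\ge0$.

For each hole $x$ of level $r$ and each direction, take a variable equal to $y_r(x)$ times the probability of that direction.
Group the variables by source.
For each hole and each fiber in levels $r+1$ and $r+2$, mark the set of variables with a target there.
Apply Lemma~4, and use the resulting integers as the numbers of splits.
Then $\Out(x)\ge\lfloor y_r(x)\rfloor\ge\In(x)+\varepsilon_r$, as required.

\medskip
{\bf Lemma 5} For $r<\ell$ we have $|y_r-M_r|\le40\tau$ and $y_r\ge0$.

{\it Proof:} Assume the construction has been carried out below level $r$, and put $e_s=y_s-M_s$.
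By (\ref{ydef}), for $s\le r$,
$$e_s=A_{s-1,1}e_{s-1}+A_{s-2,2}e_{s-2}+\eta_s,$$
where $\eta_s=\In-A_{s-1,1}y_{s-1}-A_{s-2,2}y_{s-2}$ is the error from two roundings.
Each value of $\eta_s$, and each of its fiber sums, is at most 16 in absolute value.

Expand this recurrence.
The contribution of $\eta_s$ to $e_r$ has one term for each way of climbing from $s$ to $r$ in steps of 1 and 2, so it has $F_{r-s+1}\le\varphi^{r-s}$ terms.
By (\ref{spread}), each term is at most $16\lambda_s\cdots\lambda_{r-1}$ in absolute value.
The contribution is thus at most $16w_s/w_r$.
If $r-s<\tau$, Lemma~3 bounds this by $16(1+d^{-1/3})^\tau\le32$.
These values of $s$ contribute at most $32\tau$ in all.

If $r-s\ge\tau$, every term involves at least $\tau/2$ operators.
Each operator is the product of one acting on the active coordinates and an averaging within fibers.
The averagings commute with the active parts, so we may apply them first.
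They are diagonal in the Fourier basis of $(\mathbb Z/P)^{21}$, with eigenvalues
$$\prod_{j=1}^{21}\frac{1+2\cos(2\pi ta_j/P)}3,\qquad a\in(\mathbb Z/P)^{21},\quad t=1\mbox{ or }2.$$
Since $P$ is odd, these have absolute value at most $1-P^{-2}$ when $a\ne0$.
After the averagings, $\eta_s$ is therefore bounded by
$$16P^{-21}+16P^{21}(1-P^{-2})^{\tau/2}=O(d^{-2.1}).$$
Its contribution is at most this times $w_s/w_r\le\rho$.
There are $O(d)$ values of $s$, so together they contribute $o(1)$.

This proves $|e_r|\le40\tau$.
If $r<\rho$ then $y_r\ge\In+1>0$, and otherwise $y_r\ge M_r-40\tau>0$. \hfill$\Box$

\subsection*{\normalsize 3.4 Absorbing the last tokens}

By Lemmas 3--5 and (\ref{spread}), every hole of levels $\ell$ and $\ell+1$ has so far received $O(\tau)$ tokens.
Extra tokens only make our task harder, so we may suppose that all these holes have received the same number.
We now change the period to 3.
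A fiber becomes a copy of $(\mathbb Z/3)^{21}$, with $Q=3^{21}$ holes.

At each level $r\ge\ell$ in turn, leave one token in every occupied hole and split all the others.
This gives $\Out\ge\In-1$, so we need only show that the process stops.
Let $N_r$ be the largest number of splits made from a fiber of level $r$.

First choose the active components of the directions.
Divide the splits of each fiber according to the probabilities of Section 3.2.
Round by Lemma~4, with one group for each source fiber and one marked set for each target fiber.
A fiber of level $r\ge\ell+2$ then receives at most $\lambda_{r-1}N_{r-1}+\lambda_{r-2}^2N_{r-2}+16$ tokens.

Next choose the idle components $u$, one split at a time.
A split from position $a$ of its fiber has targets at positions $a+u$ and $a+2u$ of two other fibers.
Both positions are bijective functions of $u\in(\mathbb Z/3)^{21}$.
If a target fiber has fewer than $Q/2$ occupied holes, we require the new token there to land in an empty hole.
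Each target rules out fewer than $Q/2$ values of $u$, so this can be done.
As a result, a fiber that receives $n$ tokens has at least $\min(n,Q/2)$ occupied holes.

Write $N=\max(N_{r-1},N_{r-2})$.
For $\ell+2\le r\le\ell+\sqrt d$, Lemma~3 and $\sigma+\sigma^2=1$ give
$$N_r\le\max\bigl(0,\ (1+d^{-1/3})^2N+16-Q/2\bigr).$$
Now $N_\ell$ and $N_{\ell+1}$ are $O(\tau)$, and $\tau d^{-1/3}\to0$.
By induction, $N_r\le\max(0,N-1)$ throughout this range.
Within $O(\tau)$ levels, well before $\ell+\sqrt d$, two consecutive values $N_r$ vanish, and no further splits are made.
This completes the proof of Theorem~3. \hfill$\Box$

\subsection*{\normalsize 3.5 Without diagonal jumps}

If only the $2d$ orthogonal directions are allowed, $\prod_i\sigma^{|x_i|}$ is a valid resource count.
On a single axis, the holes outside the central $k$ carry a fraction at most $\sigma^{k/2}$ of the weight.
The cube of side $k$ therefore carries a fraction at least $1-d\sigma^{k/2}$ of the total.
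If the cube can be refilled this is at most $1/2$, so $k\le2\log_\varphi(2d)$.

\vskip 30pt
\section*{\normalsize 4. Conclusions}

Table~\ref{summary} collects the limits we have found for the big central game with diagonal jumps.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Shape of center & Largest refillable & Board used\\
\hline\hline
Square & $6\times6$ & $16\times16$\\ \hline
Diamond & $Diamond(5)$ & cut to fit\\ \hline
Convex, square symmetric & $D49$ & cut to fit\\ \hline
Cube in $d$ dimensions & side $2d/\ln\varphi+O(1)$ & cut to fit\\ \hline
\end{tabular}
\caption{The biggest centers. The upper bounds hold on every board.}
\label{summary}
\end{center}
\end{table}

Two questions remain open.
Is the $D49$ complement solvable on a square board?
And is (\ref{golden}) sufficient for cubes in every dimension $d\ge2$, as it is in the plane?

\vskip 30pt
\section*{\normalsize Appendix A. Solutions}

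We describe each side of a ring after rotating the plane so that this side is on top.
The letters L, U and R denote splits in the directions $(-1,1)$, $(0,1)$ and $(1,1)$, and arrows denote horizontal splits.
Holes are listed from left to right.
An entry such as 3LU means that the hole has $\In=3$ and is the source of one L and one U.
The value of $\In$ is included as a check, and can be read off from the two preceding rings.

Brackets enclose the splits made on this side from a corner of the ring.
Splits from a corner along its outward diagonal are counted separately and called \textbf{corner splits}.
Apart from horizontal splits, a corner receives tokens only from the corner splits of the two preceding rings.

\subsection*{\normalsize A.1 The disc $D49$}

The list is symmetric in the line $y=x$, so we give only the north and west sides.
After rotation, the west side has the NW corner at its right end.
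The corner splits are in Table~\ref{corners}, where the single split from the origin is counted under NE.

\begin{center}\small
\begin{tabular}{|c|c|}
\hline
Ring & North side\\ \hline
1 & [\,] 0L [\,]\\
2 & [\,] 1LL 0L 0R [\,]\\
3 & [\,] 3LLUR 1LU 0R 0U 1UR [U]\\
4 & [\,] 4LLR 3LL 2U 0U 2U 1 3LR [U]\\
5 & [\,] 4LLL 3LU 2U 2L 2U 2L 3UR 1 3LR [LU]\\
6 & [\,] 5LLUR 3LU 1 2U 2U 3UR 2U 1 2U 2U 3UR [U]\\
\hline\hline
Ring & West side\\ \hline
1 & [\,] 0L [\,]\\
2 & [\,] 1LL 0L 0R [\,]\\
3 & [\,] 3LLUU 1UR 0R 0R 1UR [U]\\
4 & [R] 4LLR 3LR 1 1UR 1 2U 3RR [\,]\\
5 & [\,] 4LLU 2U 3LU 2U 1 2U 3LU 2U 3UR [U]\\
6 & [R] 4LLU 2L 2U 2U 2U 2U 2U 3UR 1 1 4LUR [U]\\
\hline
\end{tabular}
\end{center}

Every hole of rings 0 to 6 satisfies (\ref{plan}) with equality.
On each side, these splits put $4,3,2,2,\ldots,2,3$ tokens on the holes $x=-6,\ldots,6$ of ring 7, with 5 in place of the 4 on the north side.
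They put $2,1,1,\ldots,1$ tokens on the holes $x=-7,\ldots,7$ of ring 8.

From ring 7 outward, each side has the following splits, in its rotated coordinates.
\begin{enumerate}
\item For each $x$ with $-15\le x\le10$, a run of U from $(x,\max(7,x,1-x))$. On the west side, the run with $x=7$ starts from $(7,8)$ instead.
\item A run of L from $(-5,7)$.
\item The splits L from $(1-r,r)$ and R from $(r-1,r)$ counted in Table~\ref{corners}.
\item A split $\leftarrow$ from $(-11,12)$ and a split $\rightarrow$ from $(11,12)$. The north side also has a split $\leftarrow$ from $(-6,7)$.
\end{enumerate}
Each horizontal split sends one token to a corner and one to the neighboring side, in the next ring.
In particular, the last one sends a token to hole $(7,8)$ of the west side.

\begin{table}[htbp]
\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|cccccccccccccccc|}
\hline
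Ring $r$ &0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\ \hline\hline
NE corner &1&2&4&3&4&2&3&2&2&1&0&0&1&0&0&0\\
NW and SE corners &0&1&2&1&2&1&1&2&1&1&0&0&1&0&0&0\\
SW corner &0&1&2&2&1&2&0&1&0&0&0&0&1&0&0&0\\ \hline
L from $(1-r,r)$ &&&&&&&&2&2&2&2&2&1&2&1&1\\
R from $(r-1,r)$ &&&&&&&&1&1&1&1&1&0&1&0&0\\ \hline
\end{tabular}
\caption{Splits on and beside the diagonals for $D49$. All later entries are 0.}
\label{corners}
\end{center}
\end{table}

For $r\ge7$, condition (\ref{plan}) is checked as follows.
\begin{itemize}
\item At $(1-r,r)$, for $r=7,\ldots,17$, we have $\In=4,4,4,4,4,4,4,3,3,2,1$ (beginning with 5 on the north side) and $\Out=\In-1$. After that $\In=0$.
\item At $(2-r,r)$ we have $\In=3$ and $\Out=2$ for $r\le17$. After that $\In=2$ and $\Out=1$.
\item At $(x,r)$ with $3-r\le x\le r-2$, we have $\In\le2$ and $\Out=1$ if $-15\le x\le10$. Otherwise $\In=0$.
\item At $(r-1,r)$, for $r=7,\ldots,15$, we have $\In=3,3,3,3,3,2,2,1,1$ and $\Out=\In-1$. After that $\In=0$.
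\item At a corner, $\In$ is the sum of the two preceding entries of Table~\ref{corners}, plus 2 when $r=12$, plus 1 at NW and SE when $r=7$. Counting the runs that start there, $\Out=\In-1$ whenever $\In>0$.
\end{itemize}

\subsection*{\normalsize A.2 The disc $D44$}

The splits from rings 0 to 5 have full square symmetry, so we give the left half of one side.
The numbers of corner splits in rings $0,\ldots,5$ are $1,2,2,1,2,0$ at each corner.

\begin{center}\small
\begin{tabular}{|c|l|}
\hline
Ring & Left half of a side\\ \hline
1 & [\,] 0L\\
2 & [U] 1LU 0U\\
3 & [U] 3LU 1 1LU\\
4 & [\,] 3LU 2L 2U 2U\\
5 & [U] 2U 3UR 2U 1 2U\\
\hline
\end{tabular}
\end{center}

Rings 0 to 5 satisfy (\ref{plan}) with equality.
From the corner to the middle of a side, ring 6 receives $2,2,2,2,2,1,2$ tokens and ring 7 receives $0,0,1,1,1,1,1,1$.
Start a run of U from every hole of ring 6, assigning each corner to just one of its two sides.
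Then (\ref{plan}) holds everywhere.

\subsection*{\normalsize A.3 The $6\times6$ block on the $16\times16$ board}

This plan is unchanged by a quarter turn, so we give one side.
The numbers of corner splits in rings $0,\ldots,5$ are $1,2,2,1,1,0$ at each corner.

\begin{center}\small
\begin{tabular}{|c|c|}
\hline
Ring & One side\\ \hline
1 & [\,] 0L 0R [\,]\\
2 & [R] 1LU 0U 0U 1UR [U]\\
3 & [R] 2L 2L 1 1 1 3LU [U]\\
4 & [\,] 2R 2L 1 2U 1 2R 2L 2R [L]\\
5 & [$\rightarrow$] 2L 3UR 1 1 1 1 1 2L 2R 1 [\,]\\
\hline
\end{tabular}
\end{center}

The first two values of $\In$ in ring 5 include the tokens from the horizontal split.
Rings 0 to 5 satisfy (\ref{plan}) with equality, and every hole of ring 6 receives exactly one token.
In ring 7, holes $1,4,6,8,13$ of each edge receive one token and the others receive none.
Every split sends its tokens to higher rings, except the four horizontal ones, which go from corners to non-corners of ring 5.
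So there is no cycle.

\vskip 30pt
\footnotesize
\begin{thebibliography}{99}
\bibitem{Beasley} J. Beasley, \textit{The Ins and Outs of Peg Solitaire}, Oxford Univ. Press, 1992.
\bibitem{Bell} G. I. Bell, Diagonal peg solitaire, \textit{Integers}, \textbf{7}:\#G01, 2007; arXiv:math/0606122.
\bibitem{WW} E. Berlekamp, J. Conway, and R. Guy, \textit{Winning Ways for Your Mathematical Plays}, 2nd ed., Volume 4, Chapter 23, A K Peters, 2004.
\bibitem{Aigner} M. Aigner, Moving into the desert with Fibonacci, \textit{Mathematics Magazine}, \textbf{70}:11--21, 1997.
\bibitem{BHG} G. I. Bell, D. S. Hirschberg, and P. Guerrero-Garc\'{\i}a, The minimum size required of a solitaire army, \textit{Integers}, \textbf{7}:\#G07, 2007.
\bibitem{EEE} N. Eriksen, H. Eriksson, and K. Eriksson, Diagonal checker-jumping and Eulerian numbers for color-signed permutations, \textit{Electronic Journal of Combinatorics}, \textbf{7}:\#R3, 2000.
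\bibitem{CJ} B. Cs\'ak\'any and R. Juh\'asz, The solitaire army reinspected, \textit{Mathematics Magazine}, \textbf{73}:354--362, 2000.
\bibitem{GLNT} L. Gual\`a, S. Leucci, E. Natale, and R. Tauraso, Large peg-army maneuvers, arXiv:1603.00898, 2016.
\bibitem{EL} H. Eriksson and B. Lindstr\"om, Twin jumping checkers in $Z^d$, \textit{European Journal of Combinatorics}, \textbf{16}:153--157, 1995.
\bibitem{CR} J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, \textit{Statistics and Probability Letters}, \textbf{4}:281--283, 1986.
\bibitem{BF} J. Beck and T. Fiala, ``Integer-making'' theorems, \textit{Discrete Applied Mathematics}, \textbf{3}:1--8, 1981.
\end{thebibliography}
\end{document}
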